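# Averaging along the small-initialization path is optimal in noisy low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a low-tubal-rank tensor $\mathcal X_\star\in\mathbb R^{n\times n\times k}$ from noisy Gaussian measurements. Over-parameterized factorized gradient descent (FGD), with small initialization and early stopping, is known to reach the minimax rate up to condition number factors, provided that the target is positive semi-definite and well above the noise. We prove that a fixed weighted average of the FGD iterates attains, to leading order, the smallest error possible for any estimator, even one that is told the singular values of the target. This holds at every noise level, for non-symmetric targets of any multi-rank, and with a sample size linear in the degrees of freedom up to logarithms. The weights follow a quarter circle and do not depend on the target. Early stopping does not achieve this: on some targets, every iterate before the overfitting phase loses a factor $9/5$. The proof shows that FGD is a mirror descent with an extra dissipative term, and deduces that its trajectory performs singular value hard thresholding at a decreasing level.

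## 1 Introduction

In low-tubal-rank tensor recovery, one observes
$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i,\quad i=1,\dots,m,\qquad\text{that is,}\qquad y=\mathfrak M(\mathcal X_\star)+s,$$
where $\mathcal X_\star$ has a small but unknown tubal-rank $r$. A standard method is to choose a width $R>r$ and run gradient descent on
$$f(\mathcal U,\mathcal V)=\frac1{2m}\|y-\mathfrak M(\mathcal U*\mathcal V^\top)\|^2,\qquad \mathcal U,\mathcal V\in\mathbb R^{n\times R\times k}.\tag{1}$$

For the symmetric version of (1), Liu et al. (2026) proved that small initialization and early stopping give squared error $O(\kappa^4nrk\sigma^2/m)$, whatever the width. Here $\kappa$ is a condition number and $\sigma^2$ is the noise variance. Their theorem requires every Fourier slice to have rank exactly $r$, and every nonzero singular value to be much larger than the noise.

The singular values of images and videos decay through the noise level. In that situation there is no moment at which the signal has been learned and the noise has not. This leads to the question: ***how much statistical accuracy does small-initialization FGD give up, compared with the best possible estimator?***

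We show that it gives up ***nothing to leading order, provided that the iterates are averaged.*** With $\mathcal X_j=\mathcal U_j*\mathcal V_j^\top$, the estimator is
$$\widehat{\mathcal X}_J=\sum_{j=0}^{J-1}w_j\mathcal X_j,\qquad w_j=\sqrt{1-\frac{j^2}{J^2}}-\sqrt{1-\frac{(j+1)^2}{J^2}},\tag{2}$$
where the horizon $J$ lies just before the onset of overfitting. Our contributions are as follows.

**Exact error.** We determine the error of (2) as an explicit function of the singular values of $\mathcal X_\star$. No eigengap, condition number or signal strength is assumed (Theorem 1).

**Matching lower bound for every spectrum.** No estimator does better on the tensors with those singular values, even when $m\ll n^2k$ (Theorem 2).

**Description of the trajectory.** Every iterate before overfitting is close to a hard thresholding of one fixed tensor (Theorem 3). As a consequence, early stopping is suboptimal (Theorem 4).

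### 1.1 Related works

| work | target | sample size | squared error |
|---|---|---|---|
| Liu et al. (2024) | semi-definite | grows with $R$ | $\widetilde O(nRk\sigma^2/m)$ |
| Liu et al. (2026) | semi-definite, strong signal | $nk^2r^2\kappa^8$ | $O(\kappa^4nrk\sigma^2/m)$ |
| this paper | general, any strength | $\widetilde O(nrk)$ | optimal for each spectrum, with its constant |

**Small initialization.** Recovery guarantees for matrices are due to Li et al. (2018), Stöger and Soltanolkotabi (2021), Soltanolkotabi et al. (2023) and, with noise, Ding et al. (2022). Karnik et al. (2024) treated noiseless tubal tensors. These analyses need a sample size at least quadratic in the rank. Stöger and Zhu (2024) obtained linear dependence from spectral initialization at the known rank. Jiang et al. (2022) and Jin et al. (2023) proved that gradient descent learns singular components in order, assuming eigengaps. Theorem 3 is a gap-free form of this principle at nearly linear sample size.

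**Averaging and mirror descent.** Berthier (2025) related time averages of diagonal linear networks to the lasso path. That is the closest precedent for our use of averaging. The link between factorization and entropic mirror descent goes back to Gunasekar et al. (2017) for commuting measurements; see also Wu and Rebeschini (2021). We identify the term caused by non-commutativity and show that it has a useful sign.

**Optimal shrinkage.** For a fully observed matrix of fixed rank, the optimal singular value shrinker and its error were found by Shabalin and Nobel (2013) and Gavish and Donoho (2017), building on spiked matrix theory (Benaych-Georges and Nadakuditi, 2012). The formula (4) below is theirs. Romanov and Gavish (2018) inserted this shrinker into message passing and studied it numerically. We show that gradient descent produces it from compressed measurements without computing any SVD.

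## 2 Preliminaries

For a tensor $\mathcal X$, let $X$ be the block diagonal matrix formed by the $k$ frontal slices of its discrete Fourier transform along the third mode. The t-product and the transpose become the matrix product and the conjugate transpose (Kilmer and Martin, 2011). Moreover,
$$\|\mathcal X\|=\|X\|,\qquad \|\mathcal X\|_F^2=\|X\|_F^2/k .$$
One or two slices are real, and the others form conjugate pairs. Let $\mathbb B$ be the real vector space of these $nk\times nk$ matrices.

Let $\lambda_1,\dots,\lambda_\rho$ be the nonzero singular values of $X_\star\neq0$. The tubal-rank $r$ is the largest rank of a slice, so $\rho\le rk$. The number of degrees of freedom is about $2n\rho$.

The operator $\mathrm{HT}_\theta$ sets to zero all singular values that are at most $\theta$. We write $\|A\|_{(q)}$ for the Euclidean norm of the $q$ largest singular values of $A$. This norm is unitarily invariant, and $|\langle B,A\rangle|\le\|B\|_F\|A\|_{(q)}$ when $\operatorname{rank}B\le q$.

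The $\mathcal A_i$ have independent $\mathcal N(0,1)$ entries. Except in Theorem 2, the noise $s\ne0$ is any fixed vector, and $\sigma^2=\|s\|^2/m$. Put
$$\mathcal E=\frac1m\mathfrak M^*(s),\qquad \mathcal Y=\mathcal X_\star+\mathcal E,\qquad \tau=2\sigma\sqrt{\frac{nk}m},\qquad \Lambda=nkm\Big(2+\frac{\|\mathcal X_\star\|}\tau\Big).$$
The number $\tau$ is the typical value of $\|\mathcal E\|$. The tensor $\mathcal Y$ is not observed.

Throughout, $C$ denotes absolute constants, and $C_\varepsilon,c_\varepsilon$ denote positive constants that depend only on $\varepsilon$.

## 3 Main results

### 3.1 Factorized gradient descent and the RIP

With $\mathcal G_j=\frac1m\mathfrak M^*(y-\mathfrak M(\mathcal X_j))$, the FGD update for (1) is
$$\mathcal U_{j+1}=\mathcal U_j+\eta\,\mathcal G_j*\mathcal V_j,\qquad \mathcal V_{j+1}=\mathcal V_j+\eta\,\mathcal G_j^\top*\mathcal U_j .$$
We measure the initialization scale $\alpha$ by the number $L$ defined through $\alpha^2=2\tau e^{-2L}$.

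**Assumption 1.** The step size satisfies $\eta\le e^{-3L}/\tau$. The stacked initialization $\mathcal W_0=[\mathcal U_0;\mathcal V_0]$ satisfies
$$\|\alpha^{-2}\,\mathcal W_0*\mathcal W_0^\top-\mathcal I\|\le\frac1{20L}.$$

The second condition holds for $\mathcal U_0=\alpha[\mathcal I,0]$ and $\mathcal V_0=\alpha[0,\mathcal I]$, where $R=2n$. It also holds with probability $1-2ke^{-n}$ for independent $\mathcal N(0,\alpha^2/(Rk))$ entries, when $R\ge CnL^2$.

Let $Q$ be the operator $\mathfrak M^*\mathfrak M/m$ acting on $\mathbb B$. We use the restricted isometry property (RIP) in the form
$$\|(Q-I)B\|_{(4\rho)}\le\delta\|B\|_F\quad\text{for all }B\in\mathbb B\text{ of rank at most }4\rho.\tag{3}$$

### 3.2 Theoretical guarantees

Define
$$\mathfrak R(\mathcal X_\star)=\frac1k\sum_{i=1}^\rho\psi_\tau(\lambda_i),\qquad 
\psi_\tau(\lambda)=\begin{cases}\lambda^2,&\lambda\le\tau/2,\\[2pt] \dfrac{\tau^2}2-\dfrac{\tau^4}{16\lambda^2},&\lambda>\tau/2.\end{cases}\tag{4}$$
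Note that $\mathfrak R(\mathcal X_\star)\le2n\rho\sigma^2/m$.

**Theorem 1 (Exact error of averaged FGD).** Let $\varepsilon\in(0,1)$. Suppose that Assumption 1 holds, and that
$$r\le n/C_\varepsilon,\qquad L\ge C_\varepsilon\log\Lambda,\qquad m\ge C_\varepsilon\,n\rho L^4.\tag{5}$$
Let the horizon satisfy $1-2c_\varepsilon\le\eta\tau J/L\le1-c_\varepsilon$. Then, with probability at least $1-C_\varepsilon ke^{-n/C_\varepsilon}$,
$$\Big|\,\|\widehat{\mathcal X}_J-\mathcal X_\star\|_F^2-\mathfrak R(\mathcal X_\star)\Big|\le\varepsilon\,\frac{n\rho\sigma^2}m .$$

**Theorem 2 (Lower bound for every spectrum).** Let $\varepsilon\in(0,1)$, $s\sim\mathcal N(0,\sigma^2I)$, $r\le n/C_\varepsilon$ and $m\ge C_\varepsilon n\rho$. Let the target be $\mathcal X=\mathcal O_1*\mathcal X_\star*\mathcal O_2$, where $\mathcal O_1,\mathcal O_2$ are independent Haar-distributed orthogonal tensors. Then every estimator, even one that knows $\mathcal X_\star$ and $\sigma$, satisfies
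$$\mathbb E\|\mathcal X_{\rm est}-\mathcal X\|_F^2\ge\mathfrak R(\mathcal X_\star)-\varepsilon\,\frac{n\rho\sigma^2}m .$$

**Remark 1 (Optimality).** The two theorems concern the same quantity. For Gaussian noise, $\|s\|^2/m$ concentrates at the variance. If also $n\ge C_\varepsilon\log\Lambda$, projecting (2) onto the Frobenius ball of radius $\Lambda\tau$ turns Theorem 1 into an upper bound in expectation. Taking all $\lambda_i$ large shows that the minimax error at tubal-rank $r$ is $2nrk\sigma^2/m$ to leading order, and (2) attains it.

**Remark 2 (Sharp noise threshold).** If $\|\mathcal X_\star\|\le\tau/2$, then $\mathfrak R=\|\mathcal X_\star\|_F^2$, so no method improves on the zero estimate to leading order. Each singular value $\lambda>\tau/2$ lowers $\mathfrak R$ by $(\lambda-\tau^2/(4\lambda))^2/k$. Averaged FGD therefore extracts signal down to the information-theoretic threshold.

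Theorem 1 rests on the following deterministic result. Let $y_1\ge y_2\ge\cdots$ be the singular values of $Y$.

**Theorem 3 (FGD is hard thresholding).** Let $\varepsilon>0$ be smaller than an absolute constant. Suppose that Assumption 1 holds, $L\ge C_\varepsilon\log\Lambda$, $\|\mathcal E\|\le(1+\varepsilon^3)\tau$, and (3) holds with $\delta\le c_\varepsilon/L^2$. For $0<t\le(1-\varepsilon)L/\tau$, put
$$\theta=L/t,\qquad\bar\theta=\min\{\theta,\|\mathcal X_\star\|+\tau\},\qquad N(\theta)=\#\{i\le\rho:|y_i-\theta|\le\varepsilon\theta\}.$$
Then
$$\|X_{\lfloor t/\eta\rfloor}-\mathrm{HT}_\theta(Y)\|_F^2\le C\bar\theta^2\big(\varepsilon\rho+N(\theta)\big).$$

The threshold $L/t$ reaches the noise level at time $L/\tau$. We call this time the onset of overfitting.

**Theorem 4 (Early stopping is suboptimal).** Let $\varepsilon\in(0,1)$ and $r\ge C_\varepsilon$. There is a target of tubal-rank $r$ with $\mathfrak R(\mathcal X_\star)\le(\frac53+\varepsilon)nrk\sigma^2/m$ and the following property. Under Assumption 1 and (5), with probability at least $1-C_\varepsilon ke^{-n/C_\varepsilon}$,
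$$\min_{j\le(1-\varepsilon)L/(\eta\tau)}\|\mathcal X_j-\mathcal X_\star\|_F^2\ge(3-\varepsilon)\frac{nrk\sigma^2}m .$$

**Remark 3 (Comparison with Liu et al., 2026).** Our results remove their assumptions of symmetry, equal slice ranks and strong signal. They also remove the condition number and the quadratic dependence of $m$ on $r$ and $k$. Our hypotheses on the algorithm are stronger in two respects. We need $R\ge2n$, whereas they allow any $R\ge r$. We also need a much smaller step size, although the iteration count is polynomial in $\Lambda$ for fixed $\varepsilon$.

### 3.3 Proof sketch

Let $Z$ be a normalized logarithm of the Gram matrix of the stacked factors. Along FGD, $\dot Z$ is the gradient plus a Schur multiplier applied to the gradient. The first term alone would give mirror descent. The second defines a Dirichlet form, so it has a favorable sign against every increasing function of $Y$.

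**I. Order of learning.** A convex potential for $Z$ shows that almost every direction with singular value $y$ becomes large at time about $L/y$.

**II. Fitting.** A relative entropy shows that these directions then take the value $y$. Both steps tolerate a small fraction of bad directions, which is why $\delta$ need not depend on the rank.

**III. Averaging.** Under (2), the times after $L/y$ have total weight about $\sqrt{1-\tau^2/y^2}$. The average therefore replaces $y$ by $\sqrt{y^2-\tau^2}$, which is the optimal shrinker.

### 3.4 Choosing the horizon via validation

Only the horizon $J$ requires accurate knowledge of $\sigma$. It can be selected from a geometric grid with a few extra samples.

**Proposition 1.** In Theorem 1, let $\mathcal J$ be a finite set of horizons that contains an admissible one. Select $J\in\mathcal J$ by minimizing the squared loss on $m_{\rm val}\ge C_\varepsilon um/(n\rho)$ fresh samples with $\mathcal N(0,\sigma^2)$ noise, where $u\ge1$. Then the squared error is at most $\mathfrak R(\mathcal X_\star)+2\varepsilon n\rho\sigma^2/m$. The additional failure probability is at most $2|\mathcal J|e^{-u}$.

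## 4 Conclusion

One run of FGD from small initialization contains an estimator that is optimal to leading order for every low-rank spectrum. Fixed quarter-circle weights extract it, whereas early stopping in general does not. Narrow factors, practical step sizes and sample sizes proportional to $n\rho$ are not covered by our analysis.

## Appendix A. Organization and additional preliminaries

Appendix B proves Theorem 3, and Appendix C contains a random matrix lemma. Appendix D proves Theorem 1, Theorem 4 and Proposition 1. Appendix E proves Theorem 2.

In Appendices B–D we rescale so that $\tau=1$. Write
$$\hat A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
so that $\Sigma\hat A\Sigma=-\hat A$. Scalar functions act on the eigenvalues of Hermitian matrices such as $\hat Y$, and on the singular values of $Y$.

Let $A,B$ be Hermitian, with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. Their *overlap measure* puts mass $|\langle u_i,v_j\rangle|^2$ at $(a_i,b_j)$. Its marginals count eigenvalues, and it integrates $\phi_1(a)\phi_2(b)$ to $\operatorname{tr}[\phi_1(A)\phi_2(B)]$. In particular,
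$$\langle\phi(A)-\phi(B),A-B\rangle\ge0\quad\text{for nondecreasing }\phi.\tag{6}$$

## Appendix B. Proof of Theorem 3

Put
$$h=\varepsilon^3,\qquad q=4\rho,\qquad T=(1-\varepsilon)L,\qquad p_0=e^{-2L}.$$
A quantity is *polynomial* if it is at most $(\Lambda L)^C$. It is *negligible*, written $\iota$, if it is at most a polynomial quantity times $e^{-h^2L}$. Since $L\ge C_\varepsilon\log\Lambda$, every polynomial quantity below is at most $e^{h^2L/2}$.

Splitting a matrix into pieces of rank at most two and using (3) shows that $\|Q\|$ is polynomial. Hence so is $k\|y\|^2/m$.

### B.1 The logarithmic equation

For Hermitian $Z$ with eigenvalues $z_i$, let $\mathsf K$ multiply the $(i,j)$ entry of a matrix, in an eigenbasis of $Z$, by $(z_i-z_j)\coth(z_i-z_j)$. The multiplier is $1$ when $z_i=z_j$. Put $\mathsf D=\mathsf K-I$. The operator $\mathsf D$ is self-adjoint and annihilates every function of $Z$.

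**Lemma 1.** In every unitarily invariant norm, $\mathsf D$ has operator norm at most $3\|Z\|$. For Hermitian $A$ and nondecreasing $\phi$, we have $\langle\phi(A),\mathsf DA\rangle\ge0$.

*Proof.* We use a Fourier representation of the multiplier, a method of Bhatia and Parthasarathy (2000). The identities
$$z\coth z-1=\sum_{l\ge1}\frac{2z^2}{z^2+\pi^2l^2},\qquad\frac{2z^2}{z^2+b^2}=\int_{\mathbb R}(1-\cos uz)\,be^{-b|u|}\,du$$
give
$$z\coth z-1=\int_{\mathbb R}(1-\cos uz)\,\nu(u)\,du,\qquad \nu(u)=\frac{\pi}{4\sinh^2(\pi u/2)}\le\frac1{\pi u^2}.$$
With $A_u=e^{iuZ}Ae^{-iuZ}$, it follows that
$$\mathsf DA=\int\Big(A-\frac{A_u+A_{-u}}2\Big)\nu(u)\,du.$$
The bracket has norm at most $2\min\{1,u^2\|Z\|^2\}$ times that of $A$. Integration gives the bound $8\|Z\|/\pi$. Finally,
$$\langle\phi(A),\mathsf DA\rangle=\frac12\int\langle\phi(A)-\phi(A_u),A-A_u\rangle\,\nu(u)\,du,$$
which is nonnegative by (6). ∎

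Let $W_j=[U_j;V_j]$. We interpolate the iterates by
$$W(j\eta+u)=(I+u\hat G_j)W_j,\qquad 0\le u\le\eta.$$
Let $X(t)=U(t)V(t)^*$, and define
$$P=\tfrac12WW^*,\qquad P'=\Sigma P\Sigma,\qquad Z=\tfrac12\log(P/p_0).$$
Then $\hat X=P-P'$. From now on, $\mathsf K$ and $\mathsf D$ refer to $Z(t)$.

**Lemma 2.** On $[0,T]$, the norm $\|W\|$ is polynomial and the loss is nonincreasing. The matrix $P$ is invertible, and
$$\|Z\|\le2L,\qquad0\preceq\mathsf KP'\preceq2p_0^2P^{-1},\qquad\|P-\hat X_+\|_F\le\iota,$$
where $\hat X_+$ is the positive part of $\hat X$. Moreover,
$$\dot Z=\hat Y-P+\mathsf D\hat Y+\mathsf KP'+\mathsf KF,\tag{7}$$
where $F$ is Hermitian and differs negligibly from the dilation of $(Q-I)(X_\star-X)$.

*Proof.* We have
$$\langle G,X\rangle=\frac km\langle y-\mathfrak M\mathcal X,\mathfrak M\mathcal X\rangle\le\frac{k\|y\|^2}{4m}.$$
So a step of length $u$ increases $\|W\|_F^2$ by at most $uk\|y\|^2/m+u^2\|\hat GW\|_F^2$. As $\eta\le e^{-3L}$, induction shows that $W$ and $G$ stay polynomial. The Hessian of the loss is then polynomial, so the loss is nonincreasing along each step.

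A step changes $W^*\Sigma W$ by $u^2W^*\hat G\Sigma\hat GW$. The total change is at most a polynomial multiple of $e^{-3L}$. The $2nk$ largest singular values of $\frac12W^*\Sigma W$ are those of $P^{1/2}\Sigma P^{1/2}$. By Assumption 1, they remain within $p_0(1\pm\frac1{16L})$. Thus $P$ is invertible, and
$$P'=p_0^2P^{-1/2}\,\Xi\,P^{-1/2},\qquad \Xi=\big(P^{1/2}\Sigma P^{1/2}/p_0\big)^2,\qquad\|\Xi-I\|\le\frac1{7L}.$$

This gives $\|P^{-1}\|\le2\|P\|/p_0^2$, and hence $\|Z\|\le2L$. By Lemma 1, $\mathsf K$ has norm at most $7L$, so $0\preceq\mathsf K\Xi\preceq2I$. Since $\mathsf K$ commutes with multiplication by functions of $P$, the bounds on $\mathsf KP'$ follow.

Next, $P-\hat X_+=P'-\hat X_-$, so
$$\|P-\hat X_+\|_F^2=\langle P-\hat X_+,P'-\hat X_-\rangle\le\langle P,P'\rangle=p_0^2\operatorname{tr}\Xi .$$

Finally, $\dot W=\tilde GW$ for the Hermitian matrix $\tilde G=\hat G_j(I+u\hat G_j)^{-1}$. Hence $\dot P=\tilde GP+P\tilde G$, and the divided difference formula for the derivative of the logarithm gives $\dot Z=\mathsf K\tilde G$. Put $F=\tilde G-\hat Y+\hat X$, and use $G=Y-X+(Q-I)(X_\star-X)$. ∎

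The accumulated measurement error is recorded by
$$\beta(t)=\frac{7L}{\sqrt q}\|F(t)\|_{(q)},\qquad\omega(t)=1+\int_0^t\beta .$$

### B.2 Order of learning

Let $\vartheta_t=(1-2h^2)L/t$. For $t\le T$ we have $(1-h)\vartheta_t\ge\|E\|$. By Weyl's inequality, at most $\rho$ eigenvalues of $\hat Y$ exceed $(1-h)\vartheta_t$.

Let $\pi_t$ be the overlap measure of $Z(t)$ and $\hat Y$, with coordinates $(z,y)$. Write $p=e^{2(z-L)}$ for the corresponding eigenvalue of $P$. Call $z$ *active* if $z\ge(1-h^2)L$. If $z$ is not active, then $p$ is negligible. Call a pair $(z,y)$ *misplaced* if either

- $z$ is active and $y\le(1-h)\vartheta_t$, or
- $z<(1-3h^2)L$ and $y\ge\vartheta_t$.

**Lemma 3.** Let $t_1\le T$ and $\omega(t_1)\le h^7L$. At time $t_1$, the misplaced pairs have mass at most $Ch^4\rho$, and at most $2\rho$ eigenvalues are active.

*Proof.* Fix $\vartheta=\vartheta_{t_1}$. Let $\chi$ equal $0$ below $(1-h)\vartheta$, equal $1$ above $\vartheta$, and be linear in between. Put $\Gamma(x)=\int_0^x\chi$. For $0<t\le t_1$, define $H=(Z-\omega I)/t$ and
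$$\Phi(t)=t\operatorname{tr}\big[\Gamma(H)-\Gamma(\hat Y)-\chi(\hat Y)(H-\hat Y)\big].$$
Since $-2I\preceq Z(0)-I\preceq0$, we have $\Phi(0+)\le2\rho$. By (7),
$$\begin{aligned}\dot\Phi={}&\operatorname{tr}\big[\Gamma(H)+\chi(H)(\hat Y-H)-\Gamma(\hat Y)\big]\\&+\big\langle\chi(H)-\chi(\hat Y),\ \mathsf D\hat Y-P+\mathsf KP'+\mathsf KF-\beta I\big\rangle .\end{aligned}$$
The first line is nonpositive, by convexity of $\Gamma$ applied under the overlap measure. We bound the terms of the second line in turn.

*The term $\mathsf D\hat Y$.* It contributes $-\langle\chi(\hat Y),\mathsf D\hat Y\rangle\le0$, by Lemma 1.

*The term $-P$.* It contributes at most $\langle I-\chi(H),P\rangle$. This is negligible, because $H\ge\vartheta$ on the active eigenvectors.

*The term $\mathsf KP'$.* By Lemma 2, it contributes at most $2p_0^2\langle\chi(H),P^{-1}\rangle$. This is negligible, because $P\succeq p_0I$ on the range of $\chi(H)$.

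*The term $\mathsf KF-\beta I$.* Write $F=F_1+F_2$, where $F_1$ carries the $q$ eigenvalues of largest modulus. Lemma 1 gives $\|\mathsf KF_1\|_*\le q\beta$ and $-2\beta I\preceq\mathsf KF_2-\beta I\preceq0$. The contribution is therefore at most $q\beta+2\beta\operatorname{tr}\chi(\hat Y)\le6\rho\beta$.

It follows that $\Phi(t_1)\le C\rho\,\omega(t_1)$. Since $\chi$ is nondecreasing and $(h\vartheta)^{-1}$-Lipschitz,
$$\Gamma(x)-\Gamma(y)-\chi(y)(x-y)\ge\tfrac12h\vartheta\,(\chi(x)-\chi(y))^2 .$$
On a misplaced pair, with $x=(z-\omega)/t_1$, we have $|\chi(x)-\chi(y)|\ge h$. The misplaced mass is thus at most $C\rho\,\omega(t_1)/(h^3L)\le Ch^4\rho$. The number of active eigenvalues is at most $\rho$ plus this mass. ∎

### B.3 Fitting

Define the nondecreasing function
$$c_t(y)=y\,\min\{1,(y/\vartheta_t-1)_+/h\},$$
and put $C_t=c_t(\hat Y)$ and $e(t)=\|P-C_t\|_F$.

The dilation of $c_t(Y)$ is $C_t-\Sigma C_t\Sigma$, and its positive part is $C_t$. Taking the positive part is 1-Lipschitz in Frobenius norm. With Lemma 2, this gives
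$$\|X-c_t(Y)\|_F\le\sqrt2\,e,\qquad e\le\sqrt2\,\|X-c_t(Y)\|_F+\iota.\tag{8}$$

The matrix $c_t(Y)-X_\star$ has rank at most $2\rho$ and norm at most $C\vartheta_t$. When $\omega(t)\le h^7L$, Lemma 3 shows that $X$ is negligibly far from an element of $\mathbb B$ of rank at most $2\rho$. So (3) gives
$$\|X-X_\star\|_F\le C(e+\sqrt\rho\,\vartheta_t),\qquad\|F\|_{(q)}\le C\delta(e+\sqrt\rho\,\vartheta_t)+\iota.\tag{9}$$

**Lemma 4.** Let $t_1\le T$ and $\omega(t_1)\le h^7L$. Then
$$\int_0^{t_1}t^2e(t)^2\,dt\le Ch\rho L^2t_1 .$$

*Proof.* Write $c=c_t(y)$, and consider the relative entropy
$$S(t)=\operatorname{tr}[C_t\log C_t-C_t\log P-C_t+P]=\int\Big(c\log\frac cp-c+p\Big)d\pi_t\ge0 .$$

The set where $c>0$ has mass at most $\rho$. On this set, $\log(c/p)\le7h^2L$ unless the pair is misplaced, and $\log(c/p)\le CL$ always. By Lemma 3,
$$\int\log_+^2(c/p)\,d\pi_t\le Ch^4L^2\rho.\tag{10}$$
The integrand of $S$ is at most $|p-c|(1+\log_+(c/p))$. Also, $|p-c|$ is negligible outside a set of mass $3\rho$, and $\int(p-c)^2d\pi_t=e^2$. Cauchy–Schwarz yields
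$$S\le Ch^2L\sqrt\rho\;e+\iota.\tag{11}$$

We have $\dot S=\int\dot c\log(c/p)\,d\pi_t+2\langle P-C_t,\dot Z\rangle$. By Lemmas 1 and 2, $\langle P-C_t,\mathsf D\hat Y\rangle\le0$ and $\langle P-C_t,\mathsf KP'\rangle\le\iota$. Hence (7) gives
$$\dot S\le-2e^2+\int\dot c\log\frac cp\,d\pi_t+2\int(p-c)(y-c)\,d\pi_t+2\langle P-C_t,\mathsf KF\rangle+\iota .$$

*First integral.* We have $0\le\dot c\le C\vartheta_t^2/(hL)$, and $\dot c$ is supported on a set of mass at most $\rho$. By (10), the integral is at most $Ch\rho\vartheta_t^2$.

*Second integral.* Let $b(t)$ count the eigenvalues of $\hat Y$ with $|y-\vartheta_t|<h\vartheta_t$. The integrand vanishes for $y\ge(1+h)\vartheta_t$ and is nonpositive for $y\le0$. For $0<y\le(1-h)\vartheta_t$, it is negligible unless the pair is misplaced. The integral is therefore at most $C\vartheta_t(b+h^4\rho)^{1/2}e+\iota$.

*Measurement error.* Up to a negligible term, $P-C_t$ has rank at most $3\rho$. By Lemma 1 and (9),
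$$\langle P-C_t,\mathsf KF\rangle\le CL\delta\,e\,(e+\sqrt\rho\,\vartheta_t)+\iota .$$

Since $L\delta\le h$, these bounds give $\dot S\le-e^2+C\vartheta_t^2(h\rho+b)$. Combining this with (11),
$$\frac d{dt}(t^2S)\le-\tfrac12t^2e^2+CL^2(h\rho+b).$$
At most $\rho$ eigenvalues are ever counted by $b$. Each is counted for a time at most $2ht_1$ within $[0,t_1]$. Integrating, and using $S\ge0$, proves the lemma. ∎

### B.4 Completion of the proof

**The condition on $\omega$ holds up to time $T$.** Let $t_1\le T$ be maximal with $\omega(t_1)\le h^7L$. For $u\le t_1$, Lemma 4 and Cauchy–Schwarz give
$$\int_{u/2}^u(e+\sqrt\rho\,\vartheta_t)\,dt\le C\sqrt\rho\,L .$$
The interval $[e^{-L},t_1]$ is covered by $CL$ such intervals, and the integral of $\beta$ over $[0,e^{-L}]$ is negligible. By (9),
$$\omega(t_1)\le2+C\delta L^3<h^7L .$$
By continuity, $t_1=T$.

**From most times to all times.** Fix $t\le T$ and put $B=\mathrm{HT}_{(1-h)\vartheta_t}(Y)$. Then $\|Y-B\|\le C\bar\theta$ and $\|B-X_\star\|_F\le C\sqrt\rho\,\bar\theta$. With $\Delta=X-X_\star$,
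$$2kf=\|X-B\|_F^2-2\langle X,Y-B\rangle+\langle\Delta,(Q-I)\Delta\rangle+\text{const}.$$
The loss is nonincreasing. So (3) gives, for every $u\le t$,
$$\tfrac12\|X(t)-B\|_F^2\le2\|X(u)-B\|_F^2+2\langle X(t)-X(u),Y-B\rangle+C\delta\rho\bar\theta^2+\iota.\tag{12}$$
By Lemma 3 and (8),
$$\langle X(t),Y-B\rangle=\int_{|y|\le(1-h)\vartheta_t}py\,d\pi_t\le Ch^2\sqrt\rho\,\bar\theta\,\big(\|X(t)-B\|_F+\sqrt\rho\,\bar\theta\big).\tag{13}$$

If $\theta>4\bar\theta$, then $B=0$. We take $u=0$, where $X(u)$ is negligible.

Otherwise, Lemma 4 and (8) provide $u\in[(1-\varepsilon/2)t,t]$ with
$$\|X(u)-c_u(Y)\|_F\le C\varepsilon\sqrt\rho\,\bar\theta .$$
This difference has rank at most $3\rho$ up to a negligible term, and $\langle c_u(Y),Y-B\rangle=0$. Hence $|\langle X(u),Y-B\rangle|\le C\varepsilon\rho\bar\theta^2$. Moreover, the matrices $c_u(Y)$, $B$ and $\mathrm{HT}_\theta(Y)$ differ only on singular values counted by $N(\theta)$.

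In both cases, (12) and (13) give the claimed bound for $X(t)$. Finally, $X(t)-X_{\lfloor t/\eta\rfloor}$ is negligible. ∎

## Appendix C. A random matrix lemma

For fixed rank and fixed singular values, the next lemma follows from Benaych-Georges and Nadakuditi (2012). We need it uniformly in both.

Let $\mu$ be the semicircle law on $[-1,1]$. Put
$$g(z)=\int\frac{d\mu(x)}{z-x}=2\big(z-\sqrt{z^2-1}\big),\qquad\xi(y)=\sqrt{(y^2-1)_+}.$$

**Lemma 5.** Let $X$ be a real or complex $n\times n$ matrix with nonzero singular values $\lambda_1\ge\dots\ge\lambda_r$, where $1\le r\le n/C_\varepsilon$. Let $E$ have independent centered Gaussian entries over the same field, with variance $1/(4n)$. Write the SVD $Y=X+E=\sum_iy_iu_iv_i^*$, and put
$$X^\circ=\sum_i\operatorname{Re}(u_i^*Xv_i)\,u_iv_i^* .$$
With probability at least $1-C_\varepsilon e^{-n/C_\varepsilon}$, the following hold.

(a) $|g(\max\{y_i,1\})-\min\{2,1/\lambda_i\}|\le\varepsilon$ for all $i\le r$.

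(b) $\|X^\circ-\sum_{i\le r}\xi(y_i)u_iv_i^*\|_F^2\le\varepsilon r$.

(c) $\big|\,\|X-X^\circ\|_F^2-\sum_i\psi_1(\lambda_i)\big|\le\varepsilon r$.

*Proof.* **Reduction.** Write $\hat X=O\Theta O^*$, where $O$ has $2r$ orthonormal columns and $\Theta=\operatorname{diag}(\pm\lambda_i)$. We prove (a)–(c), with $o(1)$ in place of $\varepsilon$, along any deterministic sequence such that
$$\limsup\|E\|\le1,\qquad\Big\|O^*\phi(\hat E)O-\Big(\int\phi\,d\mu\Big)I\Big\|\to0\quad\text{for every polynomial }\phi.\tag{14}$$
Arguing by contradiction, finitely many of these conditions, at a fixed tolerance, then imply (a)–(c) for a given $\varepsilon$.

Each such condition fails with exponentially small probability. For the norm and for the moments of the singular values of $E$, this is the Marchenko–Pastur law together with Gaussian concentration. The singular vectors of $E$ may be taken Haar-distributed and independent of the singular values. Concentration on the sphere then controls $v^*\phi(\hat E)v$ for each fixed unit vector $v$. A net of size $e^{Cr}$ in the range of $O$ gives the operator norm bound.

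By polynomial approximation, the convergence in (14) is uniform over bounded equicontinuous families of functions $\phi$.

**Locations.** Put $M(z)=O^*(z-\hat E)^{-1}O$. For fixed $y>1$, Sylvester's law of inertia shows that the number of eigenvalues of $\hat Y$ above $y$ equals the number of positive eigenvalues of $\Theta-M(y)^{-1}$. Since $M(y)=g(y)I+o(1)$, a finite grid of values of $g(y)\in(0,2)$ gives (a).

**Eigenvectors.** Fix a small $b>0$. Let $w$ range over the eigenvectors $(u_i,\pm v_i)/\sqrt2$ of $\hat Y$, with eigenvalue $y$. The vector $a=\hat Xw=(y-\hat E)w$ lies in the range of $O$, and
$$\widehat{X^\circ}=\sum_w(w^*a)\,ww^*,\qquad2\|X-X^\circ\|_F^2=\sum_w\big(\|a\|^2-(w^*a)^2\big).\tag{15}$$

If $y\ge1+b$, then $w=(y-\hat E)^{-1}a$. By (14), the first two moments of the spectral measure of $\hat E$ at $w$ converge, uniformly in $y$, to those of the probability measure proportional to $(y-x)^{-2}d\mu(x)$. Using $-g'=g/\xi$, we obtain
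$$w^*a=\xi(y)+o(1),\qquad\|a\|^2-(w^*a)^2=\frac14-\frac{g(y)^2}{16}+o(1).\tag{16}$$
There are eventually at most $r$ such eigenvalues. Negative eigenvalues are symmetric.

If $|y|\le1+2b$, then $a^*((y-\hat E)^2+b^2)^{-1}a\le1$, while $\int((y-x)^2+b^2)^{-1}d\mu\ge b^{-1/2}/C$. Hence $\|a\|\le Cb^{1/4}$. The compression of $\hat X=\hat Y-\hat E$ to these eigenvectors has rank at most $2r$ and norm at most $3$, so $\sum|w^*a|\le6r$ over them. Thus
$$\sum_{|y|\le1+2b}(w^*a)^2\le Cb^{1/4}r.\tag{17}$$
As $b$ is arbitrary, (16) and (17) prove (b).

**The bulk.** For nonreal $z$, the resolvent identity gives
$$A(z):=O^*(z-\hat Y)^{-1}O=(M^{-1}-\Theta)^{-1},$$
and therefore
$$\Theta A\Theta+\Theta=M^{-1}AM^{-1}-M^{-1}.$$
The right side is bounded. Since $\operatorname{Im}(1/g(z))\ne0$, it changes by $o(1)$, uniformly in $\Theta$, when $M$ is replaced by $g(z)I$ throughout.

Let $\mu_\lambda$ be the probability measure with Stieltjes transform $1/(1/g-\lambda)$. Taking imaginary parts of traces, the measures
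$$\frac1r\sum_w\|a\|^2\delta_y\qquad\text{and}\qquad\frac1r\sum_{i,\pm}\lambda_i^2\,\mu_{\pm\lambda_i}$$
have bounded Poisson integrals whose difference tends to zero. Hence they have the same vague subsequential limits.

The measure $\mu_\lambda$ is supported on $[-1,1]$, except for an atom of mass $1-1/(4\lambda^2)$ at $\lambda+1/(4\lambda)$ when $|\lambda|>1/2$. Let $\zeta$ be a continuous even cutoff that equals $1$ for $|y|\le1+b$ and $0$ for $|y|\ge1+2b$. Then
$$\sum_w\zeta(y)\|a\|^2=2\sum_i\min\{\lambda_i^2,\tfrac14\}+O(\sqrt b\,r)+o(r).$$
By (a) and (16), the part of the sum in (15) with weight $1-\zeta$ equals
$$2\sum_i\Big(\frac14-\frac1{16\lambda_i^2}\Big)_++O(\sqrt b\,r)+o(r).$$
Add these two expressions, use (17), and let $b\to0$. This proves (c). ∎

## Appendix D. Proofs of Theorem 1, Theorem 4 and Proposition 1

### D.1 The good event

The unit vectors of rank at most $10\rho$ in $\mathbb B$ have Gaussian width $w\le C\sqrt{\rho(n+\log k)}$. Indeed, their nuclear norm is at most $\sqrt{10\rho}$, and a standard Gaussian element of $\mathbb B$ has expected operator norm at most $C\sqrt{n+\log k}$.

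By Gordon (1988) and Gaussian concentration, with probability at least $1-2e^{-u^2/2}$, the map $\mathfrak M/\sqrt m$ preserves the norms of all the corresponding tensors up to relative error $(w+u+1)/\sqrt m$. We may assume $\log k\le n$, since otherwise the theorems are vacuous. Polarization then gives (3) with probability $1-2e^{-n}$, whenever $m\ge Cn\rho/\delta^2$.

The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2/m)$. Each Fourier slice is therefore a matrix $E$ as in Lemma 5. By a union bound and (5), Theorem 3 applies, and Lemma 5 applies to every nonzero slice, with any prescribed accuracy $\varepsilon_1$.

Let $X^\circ$ be the block diagonal matrix formed by the matrices of Lemma 5, with zero blocks where $X_\star$ vanishes. Recall that $n\rho\sigma^2/m=\rho/(4k)$ when $\tau=1$.

### D.2 Proof of Theorem 1

Take $c_\varepsilon=\varepsilon_1$ and $T=\eta J$. Then (2) reads
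$$\widehat X_J=\int_0^Tw(t)X_{\lfloor t/\eta\rfloor}\,dt,\qquad w(t)=\frac t{T\sqrt{T^2-t^2}}.$$

The measure $w(t)(L/t)\,dt$ has total mass at most $\pi$. It gives mass at most $C\sqrt{\varepsilon_1}$ to any interval of length $2\varepsilon_1T$. Each $y_i$ is counted by $N(L/t)$ only on such an interval. Theorem 3 and Cauchy–Schwarz give
$$\Big\|\widehat X_J-\int_0^Tw(t)\,\mathrm{HT}_{L/t}(Y)\,dt\Big\|_F\le C\varepsilon_1^{1/4}\sqrt\rho .$$

The integral replaces each singular value $y>L/T$ by
$$y\int_{L/y}^Tw(t)\,dt=\sqrt{y^2-(L/T)^2},$$
and replaces the others by zero. Since $\|E\|\le L/T\le1+3\varepsilon_1$, the new value differs from $\xi(y)$ by at most $C\sqrt{\varepsilon_1}$. It vanishes beyond the rank of the corresponding slice of $X_\star$.

Lemma 5(b) now gives $\|\widehat X_J-X^\circ\|_F\le C\varepsilon_1^{1/4}\sqrt\rho$. By Lemma 5(c) and $\psi_1\le1/2$,
$$\Big|\,\|\widehat X_J-X_\star\|_F^2-\sum_i\psi_1(\lambda_i)\Big|\le C\varepsilon_1^{1/4}\rho .$$
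Divide by $k$ and choose $\varepsilon_1$ small. ∎

### D.3 Proof of Theorem 4

Let $b$ be small in terms of $\varepsilon$. Take $\varepsilon_1=b^2$ and $r\ge1/b$. Give every slice the singular values
$$\lambda_i=\frac{\sqrt3}2\Big(1+\frac{bi}r\Big),\qquad i=1,\dots,r.$$
Then $\psi_1(\lambda_i)=\frac5{12}+O(b)$, which gives the bound on $\mathfrak R$.

By Lemma 5(a), in each slice $y_i=\lambda_i+1/(4\lambda_i)+O(b^2)$. Hence $N(\theta)\le Cb\rho$ for every $\theta$. By Theorem 3, every iterate in question lies within $C\sqrt{b\rho}$ of some $\mathrm{HT}_\theta(Y)$.

For $i\le r$, we have $y_i=2/\sqrt3+O(b)$ and $\xi(y_i)=1/\sqrt3+O(b)$. Whether $y_i$ is kept or set to zero, the result differs from $\xi(y_i)$ by $1/\sqrt3+O(b)$. Since $X_\star-X^\circ$ is orthogonal to each $u_iv_i^*$, Lemma 5 gives
$$\begin{aligned}\|\mathrm{HT}_\theta(Y)-X_\star\|_F^2&=\|X^\circ-X_\star\|_F^2+\|\mathrm{HT}_\theta(Y)-X^\circ\|_F^2\\&\ge\Big(\frac5{12}+\frac13-Cb\Big)\rho .\end{aligned}$$
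Every such iterate therefore satisfies $\|X_j-X_\star\|_F^2\ge(\frac34-C\sqrt b)\rho$. Divide by $k$. ∎

### D.4 Proof of Proposition 1

Condition on the training data. Let $\mathcal D'$ be the error of an admissible candidate, and $\mathcal D$ the error of any other.

The difference of their validation losses is an average of independent products of two centered Gaussians. Its mean is $\|\mathcal D\|_F^2-\|\mathcal D'\|_F^2$. With $d=\|\mathcal D\|_F+\|\mathcal D'\|_F$, the two factors have standard deviations at most $d$ and $d+2\sigma$.

By Bernstein's inequality and a union bound, with probability $1-2|\mathcal J|e^{-u}$ the selected candidate satisfies
$$\|\mathcal D\|_F-\|\mathcal D'\|_F\le C\sqrt{u/m_{\rm val}}\,(d+2\sigma).$$
Since $\|\mathcal D'\|_F^2\le3n\rho\sigma^2/m$, the condition on $m_{\rm val}$ gives the claim. ∎

## Appendix E. Proof of Theorem 2

We compare the regression problem with denoising by exchanging one measurement at a time, in the spirit of Reeves and Pfister (2019).

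Consider data consisting of $j$ measurements together with an independent observation $\sqrt a\,\mathcal X+\mathcal N$, where $\mathcal N$ is a standard Gaussian tensor. Let $I(j,a)$ be their mutual information with $\mathcal X$, and let $V(j,a)$ be the minimum mean squared error. We must bound $V(m,0)$ from below. Put $u=\sigma^{-2}$ and $a_0=bmu$, with $b$ small.

**Step 1: denoising.** Let $j=0$. Non-conjugate slices are independent, so we may treat one slice at a time.

The posterior mean is equivariant under left and right rotations and under conjugate transposition. The rotations that fix the observation force the posterior mean to be diagonal in the observation's singular basis. Conjugate transposition forces this diagonal to be real. Its error is therefore at least that of the orthogonal projection $X^\circ$ in Lemma 5.

At $a=(1+2b)mu$, the noise level is $\tau/\sqrt{1+2b}$. The function $\psi_\tau(\lambda)$ is $\frac12$-Lipschitz in $\tau^2$. Lemma 5(c), with accuracy $b$ and $n$ large, gives
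$$V(0,mu+2a_0)\ge\mathfrak R(\mathcal X_\star)-Cb\,\frac{n\rho\sigma^2}m.\tag{18}$$

**Step 2: a fourth moment bound.** Let $a\ge a_0$. Truncate each slice of $\mathcal X+\mathcal N/\sqrt a$ to its true rank $r_l$. The resulting error in slice $l$ has rank at most $2r_l$, and norm at most twice that of the noise. So this estimator satisfies $\mathbb E\|\text{error}\|_F^4\le C(n\rho/a_0)^2$. By the triangle inequality and conditional Jensen,
$$\mathbb E\big\|\mathcal X-\mathbb E[\mathcal X\mid\text{data}]\big\|_F^4\le K:=C(n\rho/a_0)^2$$
for all $j$ and all $a\ge a_0$.

**Step 3: exchanging measurements.** For a bounded random vector observed through a Gaussian channel with signal-to-noise ratio $u$,
$$\frac{dI}{du}=\frac12\operatorname{mmse},\qquad\frac{d}{du}\operatorname{mmse}=-\mathbb E\|\operatorname{Cov}(\,\cdot\mid\text{output})\|_F^2$$
(Guo et al., 2005; Payaró and Palomar, 2009). Let $v_2$ and $v_4$ be the second and fourth moments of the norm of the centered vector. The second derivative above has absolute value at most $v_4$, so
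$$\frac u2v_2-\frac{u^2}4v_4\le I\le\frac u2v_2 .$$

Apply this conditionally on the data, first to $\mathcal X$, and then to $\langle\mathcal A_{j+1},\mathcal X\rangle$ given $\mathcal A_{j+1}$. In both cases the average of $v_2$ is $V(j,a)$, and the average of $v_4$ is at most $3K$. Thus
$$|I(j,a+u)-I(j+1,a)|\le u^2K .$$
Summing over $m$ exchanges,
$$|I(m,a)-I(0,a+mu)|\le mu^2K\qquad(a\ge a_0).$$

**Step 4: conclusion.** Since $\partial_aI=V/2$ and $V$ is nonincreasing in $a$,
$$\frac{a_0}2V(m,0)\ge I(m,2a_0)-I(m,a_0)\ge\frac{a_0}2V(0,mu+2a_0)-2mu^2K .$$
Together with (18), this gives
$$V(m,0)\ge\mathfrak R(\mathcal X_\star)-C\Big(b+\frac{n\rho}{b^3m}\Big)\frac{n\rho\sigma^2}m .$$
Choose $b$ small in terms of $\varepsilon$, and then $m\ge n\rho/b^4$. ∎
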